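# Adding Modalities Without Harm: Sharp Polylogarithmic Guarantees in Pairwise Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multimodal system should not get worse when it receives another modality. Existing bounds for pairwise multimodal learning guarantee this only up to a representation gap and a complexity term. We construct a learner for which, with high probability, adding modalities never increases the population risk, simultaneously for all nested subsets of $K$ modalities. It competes with every available subset of $s$ modalities at an extra risk of order $(s\log K)^{3/2}/\sqrt n$. A lower bound shows that the power $3/2$ of $\log K$ is optimal. For diagonal metrics of bounded trace, consistent learning without harm is therefore possible, in the worst case, exactly when $\log K=o(n^{1/3})$. We also show that finite Littlestone dimension removes the dependence on $K$ altogether, and that for families of binary modalities this condition is necessary.

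## 1. Introduction

Multimodal metric learning combines images, text, audio and other signals into one notion of similarity. Each new modality enlarges the hypothesis class, so the best available model can only improve. The trained model, however, can get worse. This effect was described by Hughes (1968) and persists in current fusion systems (Liu & Jiang, 2026).

**Table 1.** Comparison with related guarantees.

| Reference | Pairwise loss | Compares modality subsets | No increase in risk | Matching lower bound in $K$ |
|---|:-:|:-:|:-:|:-:|
| Clémençon et al. (2008); Cao et al. (2016); J. Zhou et al. (2023) | ✓ | ✗ | ✗ | ✗ |
| Mhammedi (2021); Bousquet et al. (2022) | ✗ | ✗ | in sample size | ✗ |
| Huang et al. (2021) | ✗ | ✓ | ✗ | ✗ || R. Zhou et al. (2026) | ✓ | ✓ | ✗ | ✗ |
| **This paper** | ✓ | ✓ | in modalities | ✓ |

Huang et al. (2021) compared the empirical risk minimizers (ERMs) of two modality subsets through a gap $\gamma_{\mathcal S}$ in representation quality. The main theorem of R. Zhou, Zhang and Liu (2026, Theorem 3.13) gives the pairwise version:

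$$
r(\hat f_{\mathcal M})-r(\hat f_{\mathcal N})\le \gamma_{\mathcal S}(\mathcal M,\mathcal N)+8(L_1+L_2)\mathfrak R_{\lfloor n/2\rfloor}(\mathcal H\circ\mathcal G)+\text{concentration terms}. \tag{1}
$$

The right side can be positive even when $\mathcal N\subset\mathcal M$. Localized analyses of pairwise ERM (Clémençon et al., 2008; J. Zhou et al., 2023) shrink the complexity term under variance conditions. Hold-out selection replaces it by a validation error. Both leave a positive remainder.

A separate literature makes the risk monotone in the sample size (Viering et al., 2020; Mhammedi, 2021; Bousquet et al., 2022). Sample sizes form a chain, so each model has one predecessor to beat. A set of modalities has many predecessors, whose risks may be statistically indistinguishable. A union bound over all $2^K$ subsets, or a fixed safety margin for each added modality, costs a power of $K$. This leads to the following question.

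> *Can the right side of (1) be capped at zero when there are far more modalities than samples, and at what cost?*

Our contributions are as follows.

- **A bound with no remainder.** We cap (1) at zero for all nested subsets, at a cost that is polylogarithmic in $K$ against subsets of bounded size (Theorem 3.6).
- **The optimal cost.** We prove a matching lower bound against all learners (Theorem 3.7). It gives the minimax rate for finite classes and a sharp threshold for diagonal metrics (Theorem 3.8).
- **A criterion for unlimited modalities.** We show that Littlestone dimension, rather than Rademacher complexity, governs guarantees that do not depend on $K$ (Theorem 3.9).

Several ingredients come from earlier work. Deliberately weakening a predictor to obtain monotonicity is an idea of Bousquet et al. (2022). Our weights resemble the shifted exponential weights of Buchbinder et al. (2014) and the multi-scale weights of Bubeck et al. (2019). The first lower bound uses the arcsine law of Tardos (2008) and a harmonic-sum argument in the spirit of Borodin et al. (1992). Lemma E.1 adapts the irreducibility method of Ghazi et al. (2021) and Lyu (2025).

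## 2. Preliminaries

**Multi-modal learning.** An input $x=(x^{(1)},\dots,x^{(K)})$ lies in a subset $\mathcal X$ of a product space. For $\mathcal M\subseteq[K]$, the mask $p_{\mathcal M}$ replaces the modalities outside $\mathcal M$ by $\perp$. Given encoders $\mathcal G'$ and heads $\mathcal H$, put

$$
\mathcal G_{\mathcal M}=\{g'\circ p_{\mathcal M}:g'\in\mathcal G'\},\qquad \mathcal F_{\mathcal M}=\mathcal H\circ\mathcal G_{\mathcal M},\qquad \mathcal F=\mathcal F_{[K]}.
$$

Models take values in a Euclidean space. For independent examples $(x,y)$ and $(x',y')$, define

$$
r(f)=\mathbb E\,\ell(f(x),f(x'),y,y'),\qquad r^*_{\mathcal M}=\inf_{f\in\mathcal F_{\mathcal M}}r(f).
$$

The sample $\mathcal S$ consists of $n\ge4$ i.i.d. examples. With $\varsigma_i$ vectors of independent uniform signs, the Rademacher complexity is

$$
\mathfrak R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\langle\varsigma_i,f(x_i)\rangle .
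$$

We assume measurability and the existence of ERMs throughout. Constants in $O(\cdot)$ are universal.

**Metric learning.** Let $d_k\in[0,1]$ be a dissimilarity on modality $k$. A *diagonal metric of bounded trace* is $d_\beta=\sum_k\beta_kd_k$, where $\beta\ge0$ and $\sum_k\beta_k\le1$. It belongs to $\mathcal F_{\mathcal M}$ when $\beta$ is supported on $\mathcal M$. Its loss is $\psi(d_\beta(x,x'),y,y')$, where $\psi\in[0,1]$ is 1-Lipschitz in the distance.

Our lower bounds use the *retrieval loss*. Label $0$ marks a query, and labels $\pm1$ mark relevant and irrelevant items:

$$
\psi(d,y,y')=\tfrac12+(y+y')\,\mathbb 1[yy'=0]\,\bigl(d-\tfrac12\bigr).
$$

A scalar model $f$ with values in $[-1,1]$ is scored through the distance $(f(x)-f(x'))^2/4$.

## 3. Main Results

We first state the assumptions, then two foundational lemmas, and then the generalization bounds. All proofs are in the appendices.

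### 3.1 Definitions and Assumptions

**Assumption 3.1.** The loss takes values in $[0,C]$. The class $\mathcal G'$ is closed under masking, so $\mathcal N\subseteq\mathcal M$ implies $\mathcal F_{\mathcal N}\subseteq\mathcal F_{\mathcal M}$. Wherever $L_1,L_2$ appear, the loss is $L_1$-Lipschitz in its first argument and $L_2$-Lipschitz in its second.

These are the assumptions behind (1), without realizability.

**Definition 3.2.** A *learner* returns, for each $\mathcal M$, a distribution $\rho_{\mathcal M}$ over predictors that read only the modalities in $\mathcal M$. Its risk is $r(\rho_{\mathcal M})=\mathbb E_{f\sim\rho_{\mathcal M}}r(f)$. The learner is *$(\epsilon,\delta)$-safe* if, for every data distribution, with probability at least $1-\delta$,

$$
r(\rho_{\mathcal M})\le r(\rho_{\mathcal N})\quad\text{and}\quad r(\rho_{\mathcal M})\le r^*_{\mathcal M}+\epsilon\qquad\text{for all }\mathcal N\subseteq\mathcal M .
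$$

The quality of an encoder is $\eta(g)=\inf_{h\in\mathcal H}r(h\circ g)-r^*_{[K]}$. For a distribution $\rho$ over pairs $(h,g)$, put $\eta(\rho)=\mathbb E_\rho\,\eta(g)$. The representation gap is $\gamma_{\mathcal S}(\mathcal M,\mathcal N)=\eta(\rho_{\mathcal M})-\eta(\rho_{\mathcal N})$.

**Remark 3.3.** The confidence term printed in (1) has order $\sqrt{\log(1/\delta)}/n$, which is too small. Appendix B gives a counterexample. We compare with the valid version, whose confidence term has order $\sqrt{\log(1/\delta)/n}$.

### 3.2 Foundational Results for Monotone Aggregation

The first lemma is standard.

**Lemma 3.4.** Let $\hat r$ be the average loss over all ordered pairs of distinct examples in a sample of size $2m$. For any fixed class $\mathcal F'$, with probability at least $1-\delta$,

$$
\Omega(\mathcal F'):=\sup_{f,f'\in\mathcal F'}\bigl[(r-\hat r)(f)-(r-\hat r)(f')\bigr]\le8(L_1+L_2)\mathfrak R_m(\mathcal F')+2C\sqrt{\frac{\log(1/\delta)}m}.
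$$

The second lemma is our main tool. Take a default model $f_0$ and a countable pool of models $f_j$, with weights $\nu_j>0$ such that $\sum_j\nu_j\le1$. The *gain* of $f_j$ is $\theta_j=r(f_0)-r(f_j)$. Suppose we are given numbers $b_j$, only finitely many of them positive, and radii $\sigma_j>0$. For any subset $I$ of the pool, define

$$
w_j(T)=\nu_j\Bigl(e^{(b_j-T)/(4\sigma_j)}-1\Bigr)_+,\qquad T_I=\min\Bigl\{T\ge0:\sum_{j\in I}w_j(T)\le1\Bigr\}. \tag{2}
$$

Let $\rho_I$ give mass $w_j(T_I)\,T_I/b_j$ to each $f_j$ with $j\in I$ and $b_j>T_I$. These masses sum to at most one, and the rest goes to $f_0$.

**Lemma 3.5.** Suppose $b_j\le\theta_j\le b_j+2\sigma_j$ for all $j$. Then, for all $I\subseteq I'$,

$$
r(\rho_{I'})\le r(\rho_I)\le\inf_{j\in I}\bigl\{r(f_j)+4\sigma_j\log(4/\nu_j)\bigr\}.
$$

> **Insight 1.** Each model is diluted with the default until its certified gain equals $T_I$. New models take weight from old ones only by raising $T_I$, and the rise pays for any uncertified gain that is lost. The lemma is deterministic, so one confidence interval per model covers every subset of the pool.

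### 3.3 Generalization Bounds and the Number of Modalities

Let $m=\lfloor n/4\rfloor$. For $\mathcal L\subseteq[K]$ with $|\mathcal L|=s$, put

$$
\nu_{\mathcal L}=2^{-s-1}\binom Ks^{-1},\qquad \lambda_{\mathcal L}=3+s\log\frac{2eK}s,\qquad\lambda_\emptyset=3 .
$$

Our learner has three steps.

1. Compute the pairwise ERMs $\hat f_{\mathcal L}=\hat h_{\mathcal L}\circ\hat g_{\mathcal L}$ on the first $2m$ examples, and set $f_0=\hat f_\emptyset$.
2. Compute their empirical gains $\hat\theta_{\mathcal L}$ on $m$ fresh disjoint pairs. Set $\sigma_{\mathcal L}=C\sqrt{2\log(6/(\nu_{\mathcal L}\delta))/m}$ and $b_{\mathcal L}=\hat\theta_{\mathcal L}-\sigma_{\mathcal L}$.
3. Return $\rho_{\mathcal M}=\rho_I$ with $I=\{\mathcal L:\mathcal L\subseteq\mathcal M\}$.

Computing $\rho_{\mathcal M}$ uses only the modalities in $\mathcal M$.

**Theorem 3.6 (main theorem).** Under Assumption 3.1, with probability at least $1-\delta$, the following hold simultaneously for all $\mathcal N\subseteq\mathcal M\subseteq[K]$:

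$$
r(\rho_{\mathcal M})-r(\rho_{\mathcal N})\le\min\Bigl\{0,\ \gamma_{\mathcal S}(\mathcal M,\mathcal N)+8(L_1+L_2)\mathfrak R_m(\mathcal F)+2C\sqrt{\tfrac{\log(3/\delta)}m}\Bigr\}, \tag{3}
$$

$$
r(\rho_{\mathcal M})\le\inf_{\mathcal L\subseteq\mathcal M}\Bigl\{r^*_{\mathcal L}+8(L_1+L_2)\mathfrak R_m(\mathcal F_{\mathcal L})+7C\lambda_{\mathcal L}\sqrt{\tfrac{\lambda_{\mathcal L}+\log(1/\delta)}m}\Bigr\}. \tag{4}
$$

The second bound in (3) also holds for subsets that are not nested.

The theorem extends to countably many modalities $k=1,2,\dots$. In that case $\mathcal L$ ranges over finite sets, with $\nu_{\mathcal L}=\frac12\prod_{k\in\mathcal L}(k+1)^{-2}$ and $\lambda_{\mathcal L}=3+2\sum_{k\in\mathcal L}\log(k+1)$.

> **Insight 2.** Since $\mathfrak R_m\le3\mathfrak R_{\lfloor n/2\rfloor}$, inequality (3) retains (1) up to constants and caps it at zero. The cost in (4) depends on the size of a good subset $\mathcal L$, which the learner need not know. Irrelevant modalities enter only through $\log K$. Inequality (4) also bounds representation quality, because $\eta(\rho_{\mathcal M})\le r(\rho_{\mathcal M})-r^*_{[K]}$.

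The last term of (4) exceeds the usual model selection penalty by the factor $\lambda_{\mathcal L}$. The next theorem shows that this factor is necessary already for $|\mathcal L|=1$. For $P\ge2$, write

$$
\varepsilon_P=\log P\,\sqrt{\frac{\log(P/\delta)}n}.
$$

**Theorem 3.7.** There is a universal $c>0$ such that the following holds. Consider $K\ge16$ modalities with values in $\{\pm1\}$, the retrieval loss, and $\delta\le1/10$. Suppose each $\mathcal F_{\{k\}}$ contains the distance $\mathbb 1[x^{(k)}\ne x'^{(k)}]$. Then every $(\epsilon,\delta)$-safe learner has

$$
\epsilon\ge c\min\{1,\varepsilon_K\}.
$$

This remains true if the learner trains on all modalities, returns arbitrary $[0,1]$-valued dissimilarities, and has to be accurate only when $|\mathcal M|=1$.

For finite classes and diagonal metrics, we can compete with the whole of $\mathcal F_{\mathcal M}$ however large $\mathcal M$ is.

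**Theorem 3.8.**

1. If $|\mathcal F|=P\ge2$, there is an $(O(C\varepsilon_P),\delta)$-safe learner for any number of modalities. For $P\ge17$ and $\delta\le1/10$, the minimax error of safe learning over classes of size $P$ is $\Theta(C\min\{1,\varepsilon_P\})$.
2. For diagonal metrics of bounded trace on $K\ge2$ modalities, there is an $(O(\varepsilon_K^{1/3}),\delta)$-safe learner. For fixed $\delta\le1/10$, safe learning with error tending to zero is possible for all choices of $(d_k)$ and $\psi$ if and only if $\log K=o(n^{1/3})$.

> **Insight 3.** Ordinary ERM learns these diagonal metrics whenever $\log K=o(n)$. Requiring that no modality cause harm moves the threshold to $n^{1/3}$.

Finally, we ask when an infinite class admits a guarantee that does not depend on $K$. Consider a complete binary tree with an input at each internal node and two distinct values on the edges leaving it. A class *shatters* the tree if every root-to-leaf path is realized by one of its functions. The *Littlestone dimension* $\operatorname{Ldim}$ is the supremum of the depths of shattered trees, with $\operatorname{Ldim}\emptyset=-1$ (Littlestone, 1988; Daniely et al., 2015).

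Every class $\mathcal C\subseteq\{\pm1\}^{\mathcal U}$ defines a *family of binary modalities*. An object $u$ has one modality $c(u)$ for each $c\in\mathcal C$. The models are the individual modalities and the zero function, with $\perp$ read as $0$.

**Theorem 3.9.**

1. Suppose the models in $\mathcal F$ take values in a common set of size $Q\ge2$, and $\operatorname{Ldim}\mathcal F\le D$ with $D\ge1$. For any set of modalities, finite or infinite, there is an $(\epsilon,\delta)$-safe learner with
$$
\epsilon=O\Bigl(CD^2\bigl(D+\log(Qn)\bigr)\sqrt{\tfrac{D\log(Qn)+\log(1/\delta)}n}\Bigr).
$$
Its predictors need not belong to $\mathcal F$.
2. Suppose $\operatorname{Ldim}\mathcal C\ge D+2$. Under the retrieval loss, every $(\epsilon,1/10)$-safe learner for the family $\mathcal C$ has $\epsilon\ge\min\{1/16,\ D/(32n)\}$.

Hence, under the retrieval loss, a family of binary modalities can be learned safely with vanishing error if and only if its Littlestone dimension is finite.

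> **Insight 4.** Thresholds on the line have Rademacher complexity $O(n^{-1/2})$ and infinite Littlestone dimension. Thus the complexity in (1) cannot by itself control the cost of capping (1) at zero.

## 4. Conclusion

The comparison bound for pairwise multimodal learning can be capped at zero for all nested subsets. Against subsets of bounded size, the optimal cost is $\log^{3/2}K/\sqrt n$. With unlimited binary modalities, the guarantee is available exactly for families of finite Littlestone dimension.

These guarantees concern a randomized learner rather than ERM itself, and we make no claim of computational efficiency. We also do not claim optimality for the power of $|\mathcal L|$ in (4), the exponent in $\varepsilon_K^{1/3}$, or the power of $D$ in Theorem 3.9.

## Impact Statement

This work is theoretical. Its guarantees concern average risk under the training distribution. They do not rule out harm to an individual or a subgroup.

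## Appendix A. Proofs of the Foundational Lemmas

In all proofs we rescale the loss so that $C=1$.

**Proof of Lemma 3.4.** The statistic $\hat r$ is the average, over permutations of the sample, of means over $m$ disjoint pairs. By Jensen's inequality and symmetrization, each of $\mathbb E\sup(r-\hat r)$ and $\mathbb E\sup(\hat r-r)$ is at most twice the Rademacher complexity of the loss class on $m$ independent pairs.

Maurer (2016) proves that if $|\zeta_i(f)-\zeta_i(f')|\le\|\phi_i(f)-\phi_i(f')\|$ for all $i,f,f'$, then

$$
\mathbb E\sup_f\sum_i\epsilon_i\zeta_i(f)\le\sqrt2\,\mathbb E\sup_f\sum_i\langle\varsigma_i,\phi_i(f)\rangle ,
$$

where the $\epsilon_i$ are independent uniform signs. Take $\zeta_i$ to be the loss on pair $i$ and $\phi_i(f)=\sqrt2\,(L_1f(x_i),L_2f(x_i'))$. The loss class then has complexity at most $2(L_1+L_2)\mathfrak R_m(\mathcal F')$. Hence $\mathbb E\,\Omega\le8(L_1+L_2)\mathfrak R_m(\mathcal F')$.

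Changing one of the $2m$ examples changes $\Omega$ by at most $2/m$. McDiarmid's inequality completes the proof. ∎

**Proof of Lemma 3.5.** Let $a_I=r(f_0)-r(\rho_I)$. For $b_j>0$, put $u_j=(\theta_j-b_j)/b_j\ge0$. Models with $b_j\le0$ have zero weight and are omitted from the sums.

If $T_I>0$, continuity gives $\sum_{j\in I}w_j(T_I)=1$. If $T_I=0$, then $a_I=0$. In both cases

$$
a_I=T_I+T_I\sum_{j\in I}w_j(T_I)u_j\ \ge T_I. \tag{5}
$$

*Monotonicity.* Let $T=T_I$ and $T'=T_{I'}$, so that $T\le T'$. In formula (5) for $a_{I'}$, drop the terms outside $I$ and lower the factor in front of the sum from $T'$ to $T$. This gives

$$
a_{I'}-a_I\ge T'-T-\sum_{j\in I:\,b_j>T}\bigl(w_j(T)-w_j(T')\bigr)\,Tu_j .
$$

For $b_j>T$ we have $0\le Tu_j\le2\sigma_j$. Convexity of $w_j$ gives

$$
w_j(T)-w_j(T')\le(T'-T)\,\frac{w_j(T)+\nu_j}{4\sigma_j}.
$$

The sum is therefore at most $\frac12(T'-T)\sum_{j\in I}(w_j(T)+\nu_j)\le T'-T$. Hence $a_{I'}\ge a_I$.

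*Accuracy.* For $j\in I$, the inequality $w_j(T_I)\le1$ gives

$$
T_I\ge b_j-4\sigma_j\log(1+1/\nu_j)\ge\theta_j-2\sigma_j-4\sigma_j\log(2/\nu_j)\ge\theta_j-4\sigma_j\log(4/\nu_j).
$$

Combine this with (5). ∎

## Appendix B. Proof of Theorem 3.6

For both choices of weights, $\sum_{\mathcal L}\nu_{\mathcal L}\le1$ and $\log(6/\nu_{\mathcal L})\le\lambda_{\mathcal L}$. Each of the following events has probability at least $1-\delta/3$.

1. $|\hat\theta_{\mathcal L}-\theta_{\mathcal L}|\le\sigma_{\mathcal L}$ for all $\mathcal L$. This is Hoeffding's inequality for variables in $[-1,1]$, conditional on the first $2m$ examples, with a union bound.
2. Lemma 3.4 holds for every $\mathcal F_{\mathcal L}$, with confidence parameter $\nu_{\mathcal L}\delta/3$.
3. Lemma 3.4 holds for $\mathcal F$, with confidence parameter $\delta/3$.

Assume all three. By the first event and Lemma 3.5, $r(\rho_{\mathcal M})\le r(\rho_{\mathcal N})$ whenever $\mathcal N\subseteq\mathcal M$. Moreover, for $\mathcal L\subseteq\mathcal M$,

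$$
r(\rho_{\mathcal M})\le r(\hat f_{\mathcal L})+4\sqrt2\,\lambda_{\mathcal L}\sqrt{(\lambda_{\mathcal L}+\log(1/\delta))/m}.
$$

Since $\hat f_{\mathcal L}$ is an ERM, $r(\hat f_{\mathcal L})\le r^*_{\mathcal L}+\Omega(\mathcal F_{\mathcal L})$. The second event now gives (4), because $\lambda_{\mathcal L}\ge3$ and $4\sqrt2+2/3<7$.

Next put $\Delta_{\mathcal L}=r(\hat f_{\mathcal L})-\inf_hr(h\circ\hat g_{\mathcal L})$. As $\hat r(\hat f_{\mathcal L})\le\hat r(h\circ\hat g_{\mathcal L})$ for all $h$, we have $0\le\Delta_{\mathcal L}\le\Omega(\mathcal F)$. Thus, for arbitrary $\mathcal M$ and $\mathcal N$,

$$
r(\rho_{\mathcal M})-r(\rho_{\mathcal N})-\gamma_{\mathcal S}(\mathcal M,\mathcal N)=\mathbb E_{\rho_{\mathcal M}}\Delta_{\mathcal L}-\mathbb E_{\rho_{\mathcal N}}\Delta_{\mathcal L}\le\Omega(\mathcal F).
$$

The third event completes (3). ∎

The comparison in Insight 2 holds because $m\mathfrak R_m$ is nondecreasing and $\lfloor n/2\rfloor\le3m$.

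**Counterexample for Remark 3.3.** Take one modality with $x\equiv1$. The encoders are $0$ and the identity, with $\perp$ read as $0$, and the heads are $\pm\mathrm{id}$. Let $y=\pm1$ have mean $A/\sqrt n$, and let $\ell(a,a',y,y')=(2-ay-a'y')/4$.

The sample mean is negative with probability tending to $\Phi(-A)$, where $\Phi$ is the standard normal distribution function. On that event the ERMs satisfy $r(\hat f_{\{1\}})-r(\hat f_\emptyset)-\gamma_{\mathcal S}=A/\sqrt n$. For fixed $\delta$, the printed remainder is at most $(c_0+o(1))/\sqrt n$, with $c_0$ independent of $A$ and $\delta$. The printed bound therefore fails for $A>c_0$, $\delta<\Phi(-A)$ and large $n$.

## Appendix C. Proof of Theorem 3.7

**Step 1: the distributions.** Let $J=\lfloor K^{1/4}\rfloor\ge2$, and form $B=J^3$ disjoint blocks of $J$ modalities. Any remaining modalities are constant. Put

$$
\xi=\min\Bigl\{\tfrac12,\sqrt{\log(J/\delta)/(6n)}\Bigr\}.
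$$

Each block has a *type* $\vartheta\in\{0,1,\dots,J\}$. Independently for each example and each block, draw $e\in\{\pm1\}^J$ as follows.

- With probability $1/2$, set $e=\mathbf 1$.
- Otherwise draw $q\in(-1,1)$ with density $1/(\pi\sqrt{1-q^2})$, and draw independent signs $e_j$ with mean $q$. If the type is $k\ge1$, overwrite $e_k$ by $-1$ with probability $\xi\sqrt{1-q^2}$.

Independently of these draws, the example is the query $(\mathbf 1,0)$ with probability $1/2$. Otherwise it is an item with a uniform label $y=\pm1$, and each block shows $ye$.

Let $d_{\mathcal M}$ be the mean dissimilarity returned for a subset $\mathcal M$ of one block. Put $\varphi_{\mathcal M}(x)=1-d_{\mathcal M}(x,\mathbf 1)-d_{\mathcal M}(\mathbf 1,x)\in[-1,1]$. The retrieval loss is affine in the distance, so

$$
r(\rho_{\mathcal M})=\tfrac12-\tfrac14A_\vartheta(\mathcal M),\qquad A_\vartheta(\mathcal M)=\mathbb E\bigl[y\,\varphi_{\mathcal M}(x)\mid\text{item}\bigr]. \tag{6}
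$$

This depends on the distribution only through the type of that block.

**Step 2: no output is valid for every type.** Replace $\varphi_{\mathcal M}$ by its odd part, which leaves (6) unchanged, and extend it multilinearly. Then $A_\vartheta(\mathcal M)=\mathbb E\,\varphi_{\mathcal M}(e)$. By symmetry of $q$,

$$
A_0(\mathcal M)=\tfrac12\varphi_{\mathcal M}(\mathbf 1)\le\tfrac12 .
$$

Under type $k$, the conditional mean of $e_k$ falls by $\xi(1+q)\sqrt{1-q^2}$. Since $\partial_k\varphi_{\mathcal M}$ is even,

$$
A_k(\mathcal M)=A_0(\mathcal M)-\frac\xi{2\pi}\int_{-1}^1\partial_k\varphi_{\mathcal M}(q\mathbf 1)\,dq .
$$

By the chain rule, these integrals sum over $k\in\mathcal M$ to $2\varphi_{\mathcal M}(\mathbf 1)=4A_0(\mathcal M)$. So some $k\in\mathcal M$ satisfies

$$
A_k(\mathcal M)\le\Bigl(1-\frac{2\xi}{\pi|\mathcal M|}\Bigr)A_0(\mathcal M).
$$

If the outputs are monotone under type $k$, then $A_0(\mathcal M\setminus\{k\})=A_k(\mathcal M\setminus\{k\})\le A_k(\mathcal M)$.

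Suppose they are monotone under every type. Starting from the whole block and removing one modality at a time, we reach a singleton with

$$
A_0(\{k\})\le\frac12\prod_{j=2}^J\Bigl(1-\frac{2\xi}{\pi j}\Bigr)\le\frac12J^{-\xi/\pi}.
$$

Here we used $\sum_{j=2}^J1/j\ge\frac12\log J$. The distance $\mathbb 1[x^{(k)}\ne x'^{(k)}]$ has $A_0=1/2$. Under type $0$, this singleton therefore has excess risk at least

$$
\epsilon_0=\tfrac18\bigl(1-J^{-\xi/\pi}\bigr).
$$

Consequently, if $\epsilon<\epsilon_0$, then every output violates Definition 3.2 under at least one type in each block.

**Step 3: the types cannot be excluded.** Let $Z_i$ collect the branch choices, the values of $q$ and the vectors $e$ of block $i$ in all $n$ examples. Let $P_\vartheta$ be its density under type $\vartheta$.

The $\chi^2$ divergence of a sign with mean $q$ from a sign with mean $q'$ is $(q-q')^2/(1-q'^2)$. In our case $q'=(1-t)q-t$, with $t=\xi\sqrt{1-q^2}\le1/2$. Concavity gives $1-q'^2\ge(1-q^2)/2$, so the divergence is at most $2\xi^2(1+q)^2$. Averaging over $q$ and the branch gives at most $2\xi^2$ per example. Hence $\mathbb E_0[P_0/P_\vartheta]\le e^{2n\xi^2}$. By Jensen's inequality,

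$$
\omega:=\int\min_\vartheta P_\vartheta\ \ge\ \frac1{\mathbb E_0\max_\vartheta(P_0/P_\vartheta)}\ \ge\ \frac{e^{-2n\xi^2}}{J+1}.
$$

Suppose $\epsilon<\epsilon_0$, and draw the types independently and uniformly. Condition on the labels and the learner's randomness, which are independent of the types and of $Z=(Z_1,\dots,Z_B)$. The outputs are then a function of $Z$. By Step 2, each value of $Z$ fails for at least one type per block. The probability of success is therefore at most

$$
\int\prod_{i=1}^B\frac{\sum_\vartheta P_\vartheta(Z_i)-\min_\vartheta P_\vartheta(Z_i)}{J+1}=\Bigl(1-\frac\omega{J+1}\Bigr)^B .
$$

Since $J/\delta\ge20$,

$$
\frac{B\omega}{J+1}\ge\frac{J^3}{(J+1)^2}\Bigl(\frac J\delta\Bigr)^{-1/3}\ge\frac49\,\delta\Bigl(\frac J\delta\Bigr)^{2/3}\ge3\delta .
$$

So for some assignment of types, success has probability at most $e^{-3\delta}<1-\delta$. A safe learner must therefore have $\epsilon\ge\epsilon_0$. Finally, $K\le J^7$ gives $\epsilon_0\ge c\min\{1,\varepsilon_K\}$. ∎

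## Appendix D. Proof of Theorem 3.8

In both parts, estimate the gains on $m$ disjoint pairs and set $b_j=\hat\theta_j-\sigma$.

**Part 1.** Use $\mathcal F$ as the pool, with uniform weights, any $f_0\in\mathcal F_\emptyset$, and $\sigma=\sqrt{2\log(2P/\delta)/m}$. Hoeffding's inequality and Lemma 3.5 with $I=\mathcal F_{\mathcal M}$ give the upper bound. For the lower bound, apply Theorem 3.7 to the zero function and $P-1$ coordinate functions.

**Part 2.** Take $f_0$ to be the metric with $\beta=0$. Symmetrization, scalar contraction and Massart's finite-class lemma give

$$
\mathbb E\sup_\beta|\hat\theta_\beta-\theta_\beta|\le4\sqrt{2\log(2K)/m}.
$$

By McDiarmid's inequality, with probability at least $1-\delta$ the supremum is at most

$$
\sigma=4\sqrt{2\log(2K)/m}+\sqrt{2\log(1/\delta)/m}.
$$

Use as the pool the $(K+1)^s$ averages of $s$ vectors from $\{0,\mathbf e_1,\dots,\mathbf e_K\}$, with uniform weights. For $\mathcal M$, let $I$ consist of those supported on $\mathcal M$.

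Given $\beta$ supported on $\mathcal M$, draw $s$ of these vertices independently with mean $\beta$, and let $\tilde\beta$ be their average. Then $\tilde\beta$ is supported on $\mathcal M$, and $\mathbb E|d_{\tilde\beta}-d_\beta|\le1/(2\sqrt s)$ at every pair of inputs. So some member of $I$ has risk at most $r(d_\beta)+1/(2\sqrt s)$.

Lemma 3.5 now gives a safe learner with error $O(s\varepsilon_K+s^{-1/2})$. If $\varepsilon_K\le1$, take $s=\lceil\varepsilon_K^{-2/3}\rceil$. Otherwise always return $f_0$. For fixed $\delta$, we have $\varepsilon_K\to0$ exactly when $\log K=o(n^{1/3})$. Necessity follows from Theorem 3.7. ∎

## Appendix E. Proof of Theorem 3.9

### E.1 Centers of a class

For a nonempty class $V$ of finite Littlestone dimension and an input $x$, at most one value $a$ satisfies

$$
\operatorname{Ldim}\{f\in V:f(x)=a\}=\operatorname{Ldim}V .
$$

Otherwise $V$ would shatter a deeper tree. We call this value *dominant* when it exists.

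Put $k_j=4m\,2^{D-j}$ and $\Gamma=D\log(2^{D+2}Qm)$. For $0\le j\le D$, a function $\varphi$ is a *center of rank $j$* of $V\subseteq\mathcal F$ if

$$
\operatorname{Ldim}\{f\in V:f=\varphi\text{ on }Z\}\ge j\qquad\text{for every }Z\subseteq\mathcal X\text{ with }|Z|\le k_j .
$$

Every member of $V$ is a center of rank $0$. A center of rank $j$ remains one when $V$ grows. On any $4m$ inputs, a center agrees with some member of $V$.

Let $j(V)$ be the largest rank of a center of $V$, and let $E(V)$ be the set of centers of that rank.

**Lemma E.1.** For nonempty $V\subseteq\mathcal F$, we have $1\le|E(V)|\le e^\Gamma$. Each $\varphi\in E(V)$ depends on $x$ only through $(f(x))_{f\in V}$.

*Proof.* Write $j=j(V)$. We first split any $W\subseteq V$ of dimension $i>j$ into at most $Qk_i$ parts of smaller dimension, each specified by at most $k_i$ function values.

If some input has no dominant value for $W$, split by the value at that input. Otherwise let $\varphi$ be the function of dominant values. It is not a center of rank $i$ of $V$. So there is a list of at most $k_i$ inputs on which agreement with $\varphi$ lowers the dimension of $W$. Split by the first disagreement with $\varphi$ on this list and the value taken there, with one more part for full agreement. Each part has dimension below $i$.

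Repeat this until all parts have dimension at most $j$. This gives at most $\prod_{i=j+1}^DQk_i\le e^\Gamma$ cells. Each is specified by at most $\sum_{i=j+1}^Dk_i\le k_j-1$ function values. These specifications partition the set of all functions from $\mathcal X$ to the value set.

Take $\varphi\in E(V)$, and let $W$ be the cell whose specification it satisfies. For any $x$, adding the condition $f(x)=\varphi(x)$ leaves dimension at least $j$. Hence $\operatorname{Ldim}W=j$, and $\varphi(x)$ is the dominant value of $W$ at $x$. Thus the cell determines $\varphi$, and $\varphi(x)$ depends only on $(f(x))_{f\in W}$. ∎

### E.2 The upper bound

Fix $f_0\in\mathcal F_\emptyset$. Let $\theta$ be the gain and $\hat\theta$ the empirical gain on $m$ disjoint pairs.

On a list of $2m$ inputs, a member of $\mathcal F$ is determined by the positions and values at which it lowers the dimension of the class consistent so far. There are at most $D$ such positions, so there are at most $(1+2Qm)^D$ patterns. Put

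$$
\sigma=2\sqrt{\frac{2\bigl(D\log(1+2Qm)+1\bigr)}m}+\sqrt{\frac{2\log(1/\delta)}m}.
$$

By symmetrization, Massart's lemma and McDiarmid's inequality, $\sup_{\mathcal F}|\hat\theta-\theta|$ is at most $\sigma$ both in expectation and with probability at least $1-\delta$. Assume this event.

A center $\varphi$ agrees with a member of $\mathcal F$ on the union of the sample and an independent copy of it. Taking the expectation over the copy gives $|\hat\theta(\varphi)-\theta(\varphi)|\le2\sigma$. So $b(\varphi)=\hat\theta(\varphi)-2\sigma$ satisfies

$$
0\le\theta(\varphi)-b(\varphi)\le4\sigma .
$$

Set $\kappa=4\sigma(D+1)(\Gamma+1)$ and define

$$
l_{\mathcal M}=\Bigl\lfloor\max_{f\in\mathcal F_{\mathcal M}}\hat\theta(f)/\kappa\Bigr\rfloor,\qquad V_{\mathcal M}=\{f\in\mathcal F_{\mathcal M}:\hat\theta(f)\ge l_{\mathcal M}\kappa\},\qquad E_{\mathcal M}=E(V_{\mathcal M}),
$$

$$
t_{\mathcal M}=(l_{\mathcal M}-1)\kappa-2\sigma+4\sigma\bigl[j(V_{\mathcal M})(\Gamma+1)+\log|E_{\mathcal M}|\bigr].
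$$

Every $\varphi\in E_{\mathcal M}$ agrees with a member of $V_{\mathcal M}$ on the sample. With Lemma E.1, this gives

$$
(l_{\mathcal M}-1)\kappa-2\sigma\le t_{\mathcal M}\le l_{\mathcal M}\kappa-6\sigma<b(\varphi). \tag{7}
$$

If $t_{\mathcal M}\le0$, return $f_0$. Otherwise draw $\varphi$ uniformly from $E_{\mathcal M}$. Use it with probability $t_{\mathcal M}/b(\varphi)$, and use $f_0$ with the remaining probability. By Lemma E.1, this predictor reads only the modalities in $\mathcal M$.

When $t_{\mathcal M}>0$, its gain is $a_{\mathcal M}=t_{\mathcal M}+u_{\mathcal M}$, where

$$
u_{\mathcal M}=\frac{t_{\mathcal M}}{|E_{\mathcal M}|}\sum_{\varphi\in E_{\mathcal M}}\frac{\theta(\varphi)-b(\varphi)}{b(\varphi)}\in[0,4\sigma].
$$

In all cases $a_{\mathcal M}\ge\max\{0,t_{\mathcal M}\}\ge\sup_{\mathcal F_{\mathcal M}}\theta-2\kappa-3\sigma$. This is the claimed accuracy.

For monotonicity, let $\mathcal N\subseteq\mathcal M$, so that $l_{\mathcal N}\le l_{\mathcal M}$. If $t_{\mathcal N}\le0$, then $a_{\mathcal N}=0\le a_{\mathcal M}$. Otherwise there are three cases, since $l_{\mathcal N}=l_{\mathcal M}$ implies $V_{\mathcal N}\subseteq V_{\mathcal M}$.

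- If $l_{\mathcal N}<l_{\mathcal M}$, then (7) gives $t_{\mathcal M}\ge t_{\mathcal N}+4\sigma\ge a_{\mathcal N}$.
- If $l_{\mathcal N}=l_{\mathcal M}$ and $j(V_{\mathcal N})<j(V_{\mathcal M})$, the same inequality follows from $\log|E_{\mathcal N}|\le\Gamma$.
- If both quantities agree, then $E_{\mathcal N}\subseteq E_{\mathcal M}$. Put $z=|E_{\mathcal N}|/|E_{\mathcal M}|$. Then $t_{\mathcal M}-t_{\mathcal N}=4\sigma\log(1/z)$ and $u_{\mathcal M}\ge zu_{\mathcal N}$. Hence $a_{\mathcal M}-a_{\mathcal N}\ge4\sigma[\log(1/z)-(1-z)]\ge0$.

This proves Part 1.

### E.3 The lower bound

Take a shattered tree of depth $D+2$. Follow the $+$ edge at its root $u_+$, and then the $-$ edge at the next node $u_-$. In the remaining tree, choose one function for each leaf. All chosen functions equal $+1$ at $u_+$ and $-1$ at $u_-$.

For a node $v$ of this tree, let $\mathcal M_v$ be the set of chosen functions below it. For an internal node, let $u_v$ be its input and $v\pm$ its children.

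Under the distribution $P_0$, an example is the query $(u_+,0)$ with probability $1/2$. Otherwise it is one of the items $(u_+,+1)$ and $(u_-,-1)$, chosen uniformly. Under $P_{v,\pm}$, each item is replaced by $(u_v,\pm1)$ with probability $t=1/(2n)$.

Define $\varphi_v=\varphi_{\mathcal M_v}$ as in (6), with query $u_+$. Put $A(v)=\frac12(\varphi_v(u_+)-\varphi_v(u_-))\le1$, so that the risk under $P_0$ is $\frac12-\frac14A(v)$.

Suppose the learner is $(\epsilon,1/10)$-safe with $\epsilon\le1/16$, and let $G$ be its success event under $P_0$. On $G$, the function $A$ is nondecreasing towards the root, and $A\ge1-4\epsilon\ge3/4$ at every node. In particular, $\pm\varphi_v(u_\pm)\ge1/2$ at every node.

Monotonicity between $v$ and $v\pm$ under $P_{v,\pm}$ is the inequality

$$
(1-t)A(v)\pm t\varphi_v(u_v)\ge(1-t)A(v\pm)\pm t\varphi_{v\pm}(u_v). \tag{8}
$$

As measures, $P_{v,\pm}^n\ge(1-t)^nP_0^n\ge P_0^n/2$. So each of the two inequalities in (8) fails with probability at most $1/5$ under $P_0$. Both hold, together with $G$, with probability at least $1/2$.

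The modalities in $\mathcal M_{v\pm}$ cannot distinguish $u_v$ from $u_\pm$, so $\varphi_{v\pm}(u_v)=\varphi_{v\pm}(u_\pm)$. On the event just described, adding the two inequalities in (8) gives

$$
\Delta_v:=A(v)-\tfrac12\bigl(A(v+)+A(v-)\bigr)\ge t/2 .
$$

Since $\Delta_v\ge0$ throughout $G$, we obtain $\mathbb E[\mathbb 1_G\Delta_v]\ge t/4$.

The sum of $2^{-\operatorname{depth}(v)}\Delta_v$ over internal nodes equals $A(\text{root})$ minus the average of $A$ over the leaves. On $G$ this is at most $4\epsilon$. Taking expectations gives $4\epsilon\ge Dt/4$, that is, $\epsilon\ge D/(32n)$. This proves Part 2.

Finally, adding the zero function to $\mathcal C$ raises its Littlestone dimension by at most one. Part 1 with $Q=3$, together with Part 2, gives the stated equivalence. ∎
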